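# A Short Proof of DAG Recovery Consistency for Multi-Dimensional Point Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Motivated by the recovery of neuronal networks from spike trains, Zhang, Gao and Jia (2024) studied a penalized likelihood estimator for multi-dimensional temporal point processes (MuTPP) whose graph is constrained to be a directed acyclic graph (DAG). Their main theorem states that, for $d$ nodes observed over a time length $T$, the estimator has error $O_{\mathrm P}(\sqrt{d^2/T})$ and recovers the signed graph with probability tending to one. This note gives a short, self-contained proof. One scalar inequality bounds the error of every parameter that fits at least as well as the truth, and one partial derivative excludes false edges. The proof needs no auxiliary estimator, Taylor remainder, or passage from local to global minimizers. A small refinement removes the hypothesis $d^4/T\to0$ and lowers the required penalty on absent edges by a factor of $\sqrt d$. Short proofs of the other two theorems of that paper are included.

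**Keywords:** acyclicity constraint; basic inequality; counting process; sign consistency; Structural Hamming Distance.

## 1 Introduction

A MuTPP records the times of events, such as neuronal spikes, at the nodes of a network. The structure learning problem is to decide from these times which nodes excite or inhibit which others. Zhang, Gao and Jia (2024), hereafter ZGJ, combine the log-linear intensity model of Gao et al. (2024) with a weighted $L_1$-penalty and the acyclicity constraint of Zheng et al. (2018). Their main result, Theorem 3, establishes consistency of both parameter estimation and DAG recovery when the number of nodes may diverge.

The set of DAGs is not convex, and ZGJ handle this by first analyzing the unconstrained estimator. Following Fan and Peng (2004), they use a third-order expansion on a small sphere to find a local minimizer, and convexity to make it global. A second expansion, uniform over a ball, shows that it is sparse. Finally they transfer the result to the constrained problem. The chain consists of seven lemmas (C.3, C.6–C.9, C.12 and 2 in their numbering), and we know of no later simplification.

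General sign consistency theorems do not remove this detour. For example, Li et al. (2015) treat unconstrained convex programs, using an oracle estimator, a third-derivative condition and an irrepresentability condition that ZGJ do not assume. Deng et al. (2026) analyze DAG-constrained minimizers directly, but for the different problem of i.i.d. generalized linear structural equations. They use localization and empirical process bounds over all topological orders.

This note works with the constrained estimator throughout. Its contributions are as follows.

- **A direct proof of the main theorem (Theorem 3).** The truth is feasible, so every minimizer fits at least as well as the truth. The inequality $e^z-1-z\ge z^2/(2+|z|)$, valid on the whole real line, then gives existence and the error rate together. Next, a small change in the weight of an estimated edge cannot create a cycle, so the objective is stationary in that weight. The penalty on a false edge is too large for this to happen.
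- **Weaker hypotheses (Theorem 4).** The growth condition $d^4/T\to0$ can be deleted, and the penalty on absent edges need only dominate $\sqrt{d^2/T}$ instead of $\sqrt{d^3/T}$.
- **The companion results (Theorems 1 and 2).** The same inequality covers the unregularized estimator and supplies the coercivity needed by the optimization algorithm.

The individual tools are known. Replacing Taylor remainders by global lower bounds is the idea of Bach (2010), and Huang et al. (2013) use a related bound for counting processes. Our scalar inequality is the exponential case of Lemma 8 of Abeille et al. (2021). Comparing a penalty weight with a partial derivative is the usual adaptive lasso argument (Zou, 2006), and it also underlies Lemma C.7 of ZGJ. The score bound, the sign comparison and the edge count below are as in ZGJ. What this note adds is an arrangement of these tools that makes the other steps unnecessary. All of them are proved here.

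Section 2 describes the model and the estimator. Section 3 concerns the algorithm, Section 4 states the consistency results, and Section 5 compares the two proofs. Appendices A and B contain the notation and the proofs. Theorems 1–3 are numbered as in ZGJ.

## 2 Model and DAG-constrained estimator

### 2.1 The point process model

Let $N_1,\dots,N_d$ be counting processes on $[0,T]$, with the filtration they generate. Given a lag $\phi>0$ and a shape function $g$, put $x_0(t)=1$ and $x_i(t)=g(N_i((t-\phi,t])/\phi)$ for $1\le i\le d$. These are adapted, right-continuous step functions.

A parameter is a matrix $W=(w_{i,j})\in\mathbb R^{(d+1)\times d}$, whose row $i=0$ holds the baselines. ZGJ denote this matrix by $\widetilde{\mathbf W}$. It defines the conditional intensities

$$\lambda_j(t;W)=\exp\Big\{\sum_{i=0}^d w_{i,j}\,x_i(t)\Big\},\qquad j=1,\dots,d.\tag{1}$$

The data have intensities $\lambda_j^*(t)=\lambda_j(t;W^*)$, in the standard sense (Brémaud, 1981, Chapter II) that

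$$\mathrm E\int_0^T f\,\mathrm dN_j=\mathrm E\int_0^T f\lambda_j^*\,\mathrm dt\quad\text{for every predictable } f\ge0.\tag{2}$$

We use (2) only to obtain the second-moment bound on the score that ZGJ use in their (C.3).

An *edge* of $W$ is a pair $(i,j)$ with $1\le i\ne j\le d$ and $w_{i,j}\ne0$. Let $\mathcal E$ be the set of edges of $W^*$ and $s^*=|\mathcal E|$. Let $\mathcal E^c$ be the set of the remaining pairs with $1\le i\ne j\le d$.

### 2.2 The estimator

The negative log-likelihood is $\mathcal L=\sum_{j=1}^d\mathcal L_j$, where

$$\mathcal L_j(W)=\frac1T\int_0^T\lambda_j(t;W)\,\mathrm dt-\frac1T\int_0^T\sum_{i=0}^d w_{i,j}\,x_i(t-)\,\mathrm dN_j(t)\tag{3}$$

depends only on column $j$. For weights $\eta_{i,j}\ge0$, which may depend on the data, the estimator solves

$$\text{minimize}\quad Q(W)=\mathcal L(W)+\sum_{1\le i\ne j\le d}\eta_{i,j}|w_{i,j}|\quad\text{subject to}\quad h(W)\le\kappa.\tag{4}$$

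Here $h(W)=\operatorname{trace}(e^A)-d$ with $A=(w_{i,j}^2)_{1\le i,j\le d}$. The choice $\kappa=0$ gives the DAG-constrained estimator, and $\kappa=\infty$ gives the unconstrained one.

The series $h(W)=\sum_{k\ge1}\operatorname{trace}(A^k)/k!$ is a sum of non-negative terms indexed by closed walks. Thus $h$ is continuous and non-negative, and it vanishes exactly when $W$ has no directed cycle or self-loop (Zheng et al., 2018). For either value of $\kappa$, we therefore have:

**(F)** The feasible set of (4) is closed, and membership in it depends only on which entries of $W$ are non-zero.

## 3 Convergence of the optimization algorithm

For $\kappa=0$, the Flex-AL algorithm of ZGJ computes

$$W^{(k+1)}\in\arg\min_W\big\{Q(W)+\alpha_kh(W)+\tfrac12\rho_kh(W)^2\big\},\tag{5}$$

where the coefficients satisfy

$$\max\{\alpha_k,\rho_k\}\to\infty,\qquad\inf_k\alpha_k>-\infty,\qquad\inf_k\rho_k>0.\tag{6}$$

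Call $Q$ *coercive* if $Q(W)\to\infty$ as $\|W\|_{\mathrm F}\to\infty$.

**Theorem 1 (Global convergence of Flex-AL)** *Assume (6), and let $\kappa=0$.*

*(i) Every limit point of a sequence of global minimizers in (5) is a global minimizer of (4).*

*(ii) If $Q$ is coercive, then such a sequence exists, and every such sequence is bounded and so has a limit point. If in addition (4) has a unique global minimizer, the sequence converges to it.*

*(iii) Under conditions A1–A6 of Section 4, $Q$ is coercive with probability tending to one.*

ZGJ state (ii) under their condition A6′, a positive lower bound on the Hessians of the $\mathcal L_j$ over the whole space. That condition implies coercivity, so (ii) contains their statement. In fact A6′ cannot hold for the loss (3), because the Hessian of $\mathcal L_j$ tends to zero as $w_{0,j}\to-\infty$. Part (iii) provides a substitute.

## 4 Statistical properties of the estimator

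The Structural Hamming Distance $\mathrm{SHD}(W,W^*)$ counts the pairs $1\le i\ne j\le d$ with $\operatorname{sign}(w_{i,j})\ne\operatorname{sign}(w^*_{i,j})$. It is the sum $\mathrm{Ex}+\mathrm{Mi}+\mathrm{Rv}$ of the numbers of extra edges, missing edges and edges of reversed sign. Put

$$r=\sqrt{d^2/T},\qquad\beta=\min_{(i,j)\in\mathcal E}|w^*_{i,j}|.$$

Limits are taken as $T\to\infty$. The quantities $d$, $W^*$ and $\eta_{i,j}$ may vary with $T$, while $c_0,c_1,C$ are positive constants. The conditions are the following.

- **A1.** $d\ge2$, and each node has finitely many event times, which are distinct and lie in $(0,T]$.
- **A2.** $d^4/T\to0$.
- **A3.** $0\le g\le c_0$.
- **A4.** $\sum_{i=0}^d|w^*_{i,j}|\le c_1$ for every $j$.
- **A5.** $h(W^*)=0$ and $\mathcal E\ne\varnothing$.
- **A6.** With probability tending to one, for all $j$ the Hessian of $\mathcal L_j$ with respect to column $j$, evaluated at $W^*$, has smallest eigenvalue at least $C$.
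- **A7.** $\beta/r\to\infty$.

These are conditions A1–A7 of ZGJ, less some requirements that we do not need: further regularity of $g$, and compactness of the parameter space.

If a node has no events, lowering its baseline always lowers $Q$, and (4) has no minimizer. Existence must therefore be understood to hold with probability tending to one, here as in ZGJ. The $O_{\mathrm P}$ bounds below are uniform over all global minimizers.

### 4.1 Scenario (i): no penalty

**Theorem 2 (Consistency of the unregularized estimator)** *Assume A1–A7, $\kappa=0$ and $\eta_{i,j}\equiv0$. With probability tending to one, (4) has a global minimizer, and every global minimizer $\widehat W$ satisfies*

$$\mathrm{Mi}=\mathrm{Rv}=0,\qquad\mathrm{SHD}(\widehat W,W^*)=\mathrm{Ex}\le d(d-1)/2-s^*.$$

*Moreover, $\|\widehat W-W^*\|_{\mathrm F}=O_{\mathrm P}(\sqrt{d^2/T})$. If $d(d-1)/2-s^*=o(1)$, then $\mathrm P(\mathrm{SHD}(\widehat W,W^*)=0)\to1$.*

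### 4.2 Scenario (ii): weighted $L_1$-penalty

Conditions (37) and (38) of ZGJ on the weights are

$$\max_{(i,j)\in\mathcal E}\eta_{i,j}=O_{\mathrm P}\big(\sqrt{d^2/(s^*T)}\big),\tag{7}$$

$$\sqrt{T/d^3}\,\min_{(i,j)\in\mathcal E^c}\eta_{i,j}\xrightarrow{\mathrm P}\infty.\tag{8}$$

**Theorem 3 (Main theorem: consistency of the regularized estimator)** *Assume A1–A7, (7) and (8), and let $\kappa\in\{0,\infty\}$. With probability tending to one, (4) has a global minimizer, and every global minimizer $\widehat W$ satisfies $\mathrm{SHD}(\widehat W,W^*)=0$. Moreover,*

$$\|\widehat W-W^*\|_{\mathrm F}=O_{\mathrm P}\big(\sqrt{d^2/T}\big).$$

The case $\kappa=0$ is Theorem 3 of ZGJ, and the case $\kappa=\infty$ is their Lemma 2. They assert these conclusions for some global minimizer.

Condition A4 limits each node to at most $c_1/\beta$ parents. Using this fact in the same proof gives a stronger result.

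**Theorem 4 (Consistency under weaker hypotheses)** *Theorem 3 remains true if A2 is dropped and (8) is replaced by*

$$\sqrt{T/d^2}\,\min_{(i,j)\in\mathcal E^c}\eta_{i,j}\xrightarrow{\mathrm P}\infty.\tag{9}$$

The dimension is still restricted implicitly, since $\beta\le c_1$ and A7 force $d^2/T\to0$. This is exactly the condition under which the stated error rate tends to zero.

## 5 Discussion

The proof of Theorem 3 has one probabilistic input, a second moment. The rest is the deterministic argument of Lemmas B.2 and B.3. It compares with the original proof as follows.

| Task | ZGJ | This note |
|---|---|---|
| Existence and error rate | Cubic expansion on a sphere, then convexity | One inequality on a sublevel set |
| No false edges | Gradient expansion, uniform over a ball | One exact derivative at the minimizer |
| DAG constraint | Transfer from the unconstrained estimator, with a separate lemma for the unpenalized case | Property (F) and feasibility of $W^*$ |

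Two delicate points of the original argument also disappear. First, the proof of ZGJ's Lemma C.6 bounds $|\sum_i u_ix_i|^3$ by a constant times $\sum_i|u_i|^3$. Boundedness of the covariates gives this only with a constant of order $d^2$. Second, their Lemma C.12 infers $h=0$ from $\mathrm{SHD}=0$, which requires the diagonal of the unconstrained estimator to be held at zero. Both points can be repaired, but neither arises here.

The proofs of Theorems 3 and 4 use acyclicity only through (F). They therefore apply to any other constraint that satisfies (F) and admits $W^*$, such as a bound on degrees or a ban on short cycles only. As in ZGJ, all results concern global minimizers and do not guarantee that a numerical solver finds one.

## Appendix A. Notations

Write $\|\cdot\|$ for the Frobenius norm. Put

$$b=\max\{1,c_0\},\qquad\Lambda=e^{bc_1},\qquad B=b\sqrt{d+1}.$$

By A3 and A4, $0\le x_i(t)\le b$ and $\lambda_j^*(t)\le\Lambda$. Let $\mathcal H$ be the event in A6, and define

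$$G=\nabla\mathcal L(W^*),\qquad\delta=\|G\|+\sqrt{s^*}\max_{(i,j)\in\mathcal E}\eta_{i,j},\qquad\langle f\rangle_j=\frac1T\int_0^Tf(t)\lambda_j^*(t)\,\mathrm dt.$$

With a parameter $W$ we associate

$$U=(u_{i,j})=W-W^*,\qquad z_j(t)=\sum_{i=0}^du_{i,j}\,x_i(t),\qquad m=\sup_{j,t}|z_j(t)|.$$

The Cauchy–Schwarz inequality gives $m\le B\|U\|$. Since $\lambda_j(t;W)=\lambda_j^*(t)e^{z_j(t)}$ and the second term of (3) is linear in $W$, we have the exact identities

$$D(W):=\mathcal L(W)-\mathcal L(W^*)-\sum_{i,j}G_{i,j}u_{i,j}=\sum_j\langle e^{z_j}-1-z_j\rangle_j,\tag{A.1}$$

$$\frac{\partial\mathcal L}{\partial w_{i,j}}(W)=G_{i,j}+\langle x_i(e^{z_j}-1)\rangle_j.\tag{A.2}$$

## Appendix B. Proofs of main results

Conditions A1 and A3–A5 are assumed in the three lemmas.

### B.1 Preliminary lemmas on the loss function

**Lemma B.1 (Size of the score)** $\|G\|=O_{\mathrm P}(r)$.

**Proof** Fix $i,j$. By (3), $G_{i,j}=-M(T)/T$, where

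$$M(t)=\int_0^tx_i(s-)\{\mathrm dN_j(s)-\lambda_j^*(s)\,\mathrm ds\}.$$

We recall the standard computation of its second moment. Pathwise integration by parts gives

$$M(T)^2=2\int_0^TM(t-)\,\mathrm dM(t)+\int_0^Tx_i(t-)^2\,\mathrm dN_j(t).$$

The first integral has mean zero. To see this, apply (2) to the positive and negative parts of $M(t-)x_i(t-)$; the expectations are finite because $\mathrm E|M(t-)|\le2b\Lambda T$. The second integral has mean at most $b^2\Lambda T$, again by (2). Hence $\mathrm E\|G\|^2\le d(d+1)b^2\Lambda/T$, and Markov's inequality gives the claim. ∎

**Lemma B.2 (Global lower bound)** *On $\mathcal H$, every $W$ satisfies*

$$(2+m)\,D(W)\ \ge\ \sum_j\langle z_j^2\rangle_j\ \ge\ C\|U\|^2.$$

**Proof** The second inequality is A6, since $\langle z_j^2\rangle_j$ is the Hessian quadratic form of $\mathcal L_j$ at $W^*$, applied to column $j$ of $U$. The first follows from (A.1) and

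$$(2+|z|)(e^z-1-z)\ge z^2\qquad(z\in\mathbb R).$$

For $z\ge0$ this holds because $e^z-1-z\ge z^2/2$. For $z=-y\le0$, the difference of the two sides is $(2+y)e^{-y}+y-2$. This vanishes at $y=0$ and has derivative $1-(1+y)e^{-y}\ge0$. ∎

### B.2 Supporting lemma on the estimator

**Lemma B.3 (Deterministic bounds)** *Suppose that $\mathcal H$ occurs and $B\delta\le C/3$. Then (4) has a global minimizer, and every global minimizer $\widehat W$ satisfies*

*(i) $\|\widehat W-W^*\|\le3\delta/C$;*

*(ii) $\eta_{i,j}\le(1+6b\Lambda B/C)\,\delta$ for every edge $(i,j)$ of $\widehat W$.*

**Proof** Let $K$ be the set of feasible $W$ with $Q(W)\le Q(W^*)$. It is closed by (F), and it contains $W^*$ by A5. For $W\in K$, the triangle and Cauchy–Schwarz inequalities give

$$D(W)+\sum_{\mathcal E^c}\eta_{i,j}|u_{i,j}|\ \le\ -\sum_{i,j}G_{i,j}u_{i,j}+\sum_{\mathcal E}\eta_{i,j}|u_{i,j}|\ \le\ \delta\|U\|.\tag{B.1}$$

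By Lemma B.2 and $m\le B\|U\|$,

$$C\|U\|\le(2+B\|U\|)\,\delta\le2\delta+C\|U\|/3.$$

Therefore

$$\|U\|\le3\delta/C\quad\text{and}\quad m\le3B\delta/C\le1\qquad\text{for all }W\in K.\tag{B.2}$$

So $K$ is compact, and $Q$ attains its minimum on $K$. The minimizers on $K$ are exactly the global minimizers of (4). This proves existence and (i).

Now let $(i,j)$ be an edge of $\widehat W$. By (F), small changes of $\widehat w_{i,j}$ in either direction preserve feasibility. Since $\widehat w_{i,j}\ne0$, the partial derivative of $Q$ in this coordinate exists, and so it vanishes. Using (A.2), (B.2) and $|e^z-1|\le2|z|$ for $|z|\le1$, we obtain

$$\eta_{i,j}=\Big|\frac{\partial\mathcal L}{\partial w_{i,j}}(\widehat W)\Big|\le\delta+2b\,\langle|z_j|\rangle_j.\tag{B.3}$$

Finally, $\langle|z_j|\rangle_j\le\Lambda m\le3\Lambda B\delta/C$, which gives (ii). ∎

### B.3 Proofs of the theorems

**Proof of Theorem 3.** Lemma B.1 and (7) give $\delta=O_{\mathrm P}(r)$. Hence $B\delta=O_{\mathrm P}(\sqrt{d^3/T})=o_{\mathrm P}(1)$ by A2, and Lemma B.3 applies with probability tending to one. It gives existence and, by part (i), the error rate. By A7, $3\delta/C<\beta$ with probability tending to one, and then every true edge is estimated with its correct sign.

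The bound in part (ii) does not depend on $(i,j)$ or on $\widehat W$, and it is $O_{\mathrm P}(\sqrt{d^3/T})$. By (8), with probability tending to one all weights on $\mathcal E^c$ exceed this bound. Then $\widehat W$ has no false edge, and $\mathrm{SHD}(\widehat W,W^*)=0$. ∎

The main theorem is now proved. The remaining arguments concern the other results.

**Proof of Theorem 2.** The first paragraph of the preceding proof does not use (8), and (7) holds for zero weights. That paragraph gives existence, the error rate and $\mathrm{Mi}=\mathrm{Rv}=0$. A DAG has at most one edge between any two nodes, so $s^*+\mathrm{Ex}\le d(d-1)/2$. If the integer $d(d-1)/2-s^*$ is $o(1)$, it is eventually zero. ∎

**Proof of Theorem 4.** Put $B'=3b\sqrt{c_1/\beta}$. We still have $\delta=O_{\mathrm P}(r)$. Since $\beta\le c_1$, condition A7 gives $B'\delta\le3bc_1\delta/\beta=o_{\mathrm P}(1)$. Together with A6 and (9), this shows that the event

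$$\mathcal H\ \cap\ \{B'\delta\le C/3\}\ \cap\ \Big\{\min_{\mathcal E^c}\eta_{i,j}>\delta\Big\}$$

has probability tending to one. We work on this event.

Let $W\in K$. Inequality (B.1) did not use the hypothesis on $B\delta$. Since $D(W)\ge0$, it gives $\sum_{\mathcal E^c}|u_{i,j}|\le\|U\|$. The positions in column $j$ outside $\mathcal E^c$ are the baseline, the diagonal and the true parents. There are at most $2+c_1/\beta\le3c_1/\beta$ of them, so

$$m\le b\max_j\sum_{i=0}^d|u_{i,j}|\le b\big(1+\sqrt{3c_1/\beta}\big)\|U\|\le B'\|U\|.$$

The proof of Lemma B.3 therefore applies with $B'$ in place of $B$. It yields existence, $\|U\|\le3\delta/C$, $m\le1$ and (B.3). The error rate and the signs of the true edges follow as before.

At a minimizer, Lemma B.2 and (B.1) give $\langle z_j^2\rangle_j\le3\delta\|U\|\le9\delta^2/C$. By Cauchy–Schwarz, $\langle|z_j|\rangle_j\le3\delta\sqrt{\Lambda/C}$. Thus (B.3) shows that every estimated edge satisfies

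$$\eta_{i,j}\le\big(1+6b\sqrt{\Lambda/C}\big)\,\delta=O_{\mathrm P}(r).$$

By (9), with probability tending to one no pair in $\mathcal E^c$ satisfies this bound. ∎

**Proof of Theorem 1.** Parts (i) and (ii) follow the classical argument for penalty methods (Nocedal and Wright, 1999, Chapter 17), as does the proof in ZGJ. Choose $a\ge0$ and $\rho>0$ with $\alpha_k\ge-a$ and $\rho_k\ge\rho$ for all $k$. Write $h_k=h(W^{(k+1)})$. For every feasible $V$, (5) gives

$$Q(W^{(k+1)})+\alpha_kh_k+\tfrac12\rho_kh_k^2\le Q(V).\tag{B.4}$$

(i) Let $W^{(k+1)}\to W^\dagger$ along a subsequence. If $h(W^\dagger)>0$, then (6) makes the left side of (B.4) tend to infinity along this subsequence, which is impossible. So $h(W^\dagger)=0$. Passing to the limit in $Q(W^{(k+1)})-ah_k\le Q(V)$ gives $Q(W^\dagger)\le Q(V)$.

(ii) For $y\ge0$ we have $\alpha_ky+\frac12\rho_ky^2\ge-a^2/(2\rho)$. Each objective in (5) is therefore coercive and has a minimizer. By (B.4) with $V=0$, all these minimizers lie in the bounded set $\{Q\le Q(0)+a^2/(2\rho)\}$. If (4) has a unique minimizer, then by (i) the bounded sequence has only one limit point, and so converges to it.

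(iii) On $\mathcal H$, Lemma B.2 gives

$$Q(W)\ge\mathcal L(W)\ge\mathcal L(W^*)+\|U\|\Big(\frac{C\|U\|}{2+B\|U\|}-\|G\|\Big).$$

The right side tends to infinity with $\|U\|$ whenever $B\|G\|<C$. By Lemma B.1 and A2, this holds with probability tending to one. ∎
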